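# An Exact Series Test for Consensus over Noisy Links with Uncoordinated Non-Increasing Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract** – *We study consensus among $m$ agents over a time-varying directed network whose link noise is independent in time, with zero mean and bounded variance. The weights are deterministic, the positive ones are bounded away from zero, and the network is strongly connected over intervals of bounded length. Each agent uses its own deterministic, non-increasing, square-summable stepsize. The agents share only a lower bound $b_k$ on these stepsizes, up to constant factors, and we ask which bounds guarantee almost sure consensus. When $kb_k$ is eventually non-increasing, we give a necessary and sufficient series test, whose form depends on the parity of $m$. In particular, $b_k=1/(k\ln^\beta k)$ with $0\le\beta\le1$ suffices exactly when $\beta\le 2/(m-1)$ for odd $m$, and exactly when $\beta\le 2m/(m^2-2m+4)$ for even $m$. Without the condition on $kb_k$, we characterize the non-increasing bounds that work for every $m$. The bound $1/k$ is one of them.*

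**Keywords:** Consensus, noisy links, time-varying network, uncoordinated stepsizes.

## 1 Introduction

Agents that average their values over noisy links can suppress the noise with a diminishing stepsize. Touri and Nedić [12] showed that this gives almost sure consensus on time-varying networks with doubly stochastic weights. Their agents all use one non-increasing sequence with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, and they left uncoordinated stepsizes for future work.

In this paper, every agent picks such a sequence for itself. The agents promise only to stay above a constant multiple of a common sequence $b_k$, which we call a *floor*. How low can the floor be?

One might expect $\sum_k b_k=\infty$ to be enough. This is true for two or three agents and false from four agents on. For the networks of [12], with or without double stochasticity, and for floors with $kb_k$ decreasing to zero, we prove that consensus is guaranteed if and only if

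$$
\sum_k b_k\Big(kb_k\ln\frac1{kb_k}\Big)^{\frac{m-3}{2}}=\infty\quad(m\text{ odd}),\qquad
\sum_k b_k\Big(kb_k\ln\ln\frac1{kb_k}\Big)^{\frac{(m-2)^2}{2m}}=\infty\quad(m\text{ even}).
$$

Here the sums run over large $k$. When the series diverges, no bound on the ratios of the stepsizes is needed. When it converges, consensus can fail on a fixed ring with doubly stochastic weights, merely because agents take turns in postponing the decrease of their stepsizes.

Noisy consensus with diminishing stepsizes is studied in [1, 4, 5, 8, 12]. Huang [3] linked mean square consensus to the ergodicity of backward matrix products. He removed double stochasticity and treated asynchronous updates with stepsizes of the same order. Without noise, doubly stochastic weights and stepsizes of the same order give cut-balanced dynamics in the sense of [2].

The closest result known to us that allows unbounded ratios is due to Martin and Girard [9], for noiseless dynamics in continuous time. They require $\sum_p r(t_p)^{-\lfloor m/2\rfloor}=\infty$. Here $r$ bounds the ratio of opposite flows across cuts, and every cut carries at least a unit of flow between $t_p$ and $t_{p+1}$. For stepsizes $1/k$ and $k^{-3/4}$ the numbers $r(t_p)$ grow exponentially, so their condition fails, whereas our results apply. The idea that a contraction has to pass through only half of the agents appears in [9]. Our main new tool is an estimate that replaces the bound on ratios by the monotonicity of each stepsize. Our counterexample builds on the classical fact that Gauss–Seidel sweeps on a cycle can be periodic (see [11]). A logarithmic threshold for a different averaging model is obtained in [7].

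Section 2 sets up the model and the basic estimates. Section 3 proves convergence, constructs the counterexamples and gives the resulting criteria, Theorems 1 and 2. Section 4 concludes.

**Notation and Basic Notions.** We write $V=\{1,\dots,m\}$, where $m\ge2$, and $h=\lfloor m/2\rfloor$. The vector of ones is $e$, the norm is $\|x\|=\max_i|x_i|$, and $\Delta(x)=\max_ix_i-\min_ix_i$. A matrix is *stochastic* if it is nonnegative and its rows sum to 1. Intervals consist of integers. For a sequence $a$ and a set $S$, we put $a(S)=\sum_{t\in S}a(t)$. The letters $c,C$ denote positive constants that depend only on $m$ and on the parameters $\eta,B$ below. They may change from line to line.

## 2 Distributed Model

### 2.1 Problem Formulation

Agent $i$ updates its value by

$$
x_i(k+1)=x_i(k)-\alpha_i(k)\sum_{j\ne i}w_{ij}(k)\big(x_i(k)-x_j(k)-\zeta_{ij}(k)\big),
$$

where $\zeta_{ij}(k)$ is the noise on the link from $j$ to $i$. Put $w_{ii}(k)=1-\sum_{j\neq i}w_{ij}(k)$, $\xi_i(k)=\sum_{j\ne i}w_{ij}(k)\zeta_{ij}(k)$ and $D(k)=\operatorname{diag}(\alpha_i(k))$. Then

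$$
x(k+1)=A(k)x(k)+D(k)\xi(k),\qquad A(k)=I-D(k)(I-W(k)).\tag{1}
$$

Let $\Phi(k,s)=A(k)\cdots A(s)$ and $\Phi(k,k+1)=I$. The sequence $\{A(k)\}$ is *ergodic* if, for every $s$, we have $\Phi(k,s)\to e\pi(s)^T$ for some stochastic vector $\pi(s)$.

**Assumption 1.** *The matrices $W(k)$ are deterministic and stochastic, with positive diagonals. Their positive entries are at least $\eta\in(0,1)$.*

**Assumption 2.** *For some integer $B\ge1$ and every $t\ge0$, the links $(j,i)$ such that $w_{ij}(k)>0$ for some $k\in[tB,(t+1)B)$ form a strongly connected graph on $V$.*

**Assumption 3.** *Each sequence $\{\alpha_i(k)\}$ is deterministic, non-increasing and square-summable, with values in $(0,1]$.*

A *floor* is a non-increasing sequence $\{b_k\}_{k\ge1}$ in $(0,1]$ with $\sum_k b_k=\infty$ and $\sum_kb_k^2<\infty$. The stepsizes *respect* the floor if $\inf_k\alpha_i(k)/b_k>0$ for every $i$. Only the tail of a floor matters, so formulas for floors are meant for large $k$.

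For $0<\varepsilon\le1/16$, define

$$
\psi_m(\varepsilon)=\begin{cases}\big(\varepsilon\ln(1/\varepsilon)\big)^{(m-3)/2},&m\text{ odd},\\[2pt] \big(\varepsilon\ln\ln(1/\varepsilon)\big)^{(m-2)^2/(2m)},&m\text{ even},\end{cases}
$$

and let $\psi_m(\varepsilon)=\psi_m(1/16)$ for larger $\varepsilon$. Our two conditions on a floor are

$$
\sum_k b_k\,\psi_m(kb_k)=\infty,\tag{2}
$$

$$
\sum_k\frac1k\min\{1,kb_k\}^p=\infty.\tag{3}
$$

For $2^n\le k<2^{n+1}$ we have $2^nb_{2^{n+1}}\le kb_k\le2^{n+1}b_{2^n}$. So if $f$ is non-decreasing and $f(2\varepsilon)/f(\varepsilon)$ is bounded, the series $\sum_kf(kb_k)/k$ and $\sum_nf(2^nb_{2^n})$ converge together. We will apply this condensation to (2) and (3).

### 2.2 Preliminary Results

Assumptions 1–3 are in force in this subsection. We count time in blocks of $B$ steps, and set

$$
P(t)=\Phi((t+1)B-1,tB),\qquad a_i(t)=\alpha_i((t+m)B).
$$

We call $a_i(S)$ the *weight* of agent $i$ on the set $S$. A *trajectory* is a solution of $z(t+1)=P(t)z(t)$.

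We have $A_{ii}(k)\ge1-\alpha_i(k)+\alpha_i(k)\eta\ge\eta^{\alpha_i(k)}$. Hence $P_{ii}(t)\ge\eta^{B\alpha_i(tB)}\ge\eta^B$, and for $r\ge0$,

$$
\prod_{n=s}^{t}P_{ii}(n+r)\ge\eta^{B(m+a_i([s,t]))}.\tag{4}
$$

Let $F$ be a nonempty proper subset of $V$. By Assumption 2, some link leaves $F$ in every block. Thus, for every $t$ and $0\le r<m$,

$$
P_{ij}(t+r)\ge\eta^Ba_i(t)\quad\text{for some }i\notin F,\ j\in F.\tag{5}
$$

The *contraction* from time $s$ to time $t$ is

$$
-\ln\sup\{\Delta(P(t-1)\cdots P(s)z):\Delta(z)\le1\}.
$$

It is nonnegative and superadditive over consecutive intervals. To bound it below by $\delta$, it suffices to show the following for every trajectory with $z(s)\in[0,1]^m$: by time $t$, all entries of $z$, or all entries of $e-z$, are at least $\delta$.

An agent with a large stepsize soon forgets what it has heard. We therefore follow sets of agents whose values are large simultaneously for a fixed fraction of the time. Let $\mu$ be a probability distribution on a finite interval $T$. The *resistance* of agent $i$ is

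$$
R_i=\min_{\mathcal J}\sum_{J\in\mathcal J}\max_{t\in J}\frac{\mu(t)}{a_i(t)},
$$

where $\mathcal J$ ranges over the partitions of $T$ into intervals with $a_i(J)\le2$. Each term is at least $\mu(J)/2$, so $R_i\ge1/2$. Given a nonnegative trajectory $y$, we call a set $F\subseteq V$ *$(\lambda,\nu)$-charged with lag $r\ge0$* if

$$
\mu\{t\in T:\ y_j(t+r)\ge\lambda\text{ for all }j\in F\}\ge\nu.
$$

**Lemma 1.** *Let a nonempty set $F$ be $(\lambda,\nu)$-charged with lag $r\le|F|$.*

*(a) If $F\ne V$, there is $i\notin F$ such that $F\cup\{i\}$ is $(c\lambda\nu/R_i,\ \nu/(2m))$-charged with lag $r+1$.*

*(b) If $\nu\ge2^{-m-1}$, then $\min_jy_j(\max T+m)\ge c\lambda\prod_{i\notin F}R_i^{-1}$.*

*Proof.* Apply (5) at each time counted in the definition. One agent $i\notin F$ serves for a set $S$ of these times with $\mu(S)\ge\nu/m$. Take a partition attaining $R_i$, and let $\theta=\nu/(2mR_i)\le1$.

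In each piece $J$, discard the times $t\in S\cap J$ for which $a_i(\{s\in S\cap J:s\le t\})<\theta$. They form an initial part of $S\cap J$ of weight less than $\theta$, so their measure is at most $\theta\max_J\mu/a_i$. Altogether we discard measure at most $\theta R_i=\nu/(2m)$. For every remaining $t\in S\cap J$, relations (4) and (5) give

$$
y_i(t+r+1)\ge\sum_{s\in S\cap J,\ s\le t}\eta^Ba_i(s)\lambda\prod_{n=s+1}^tP_{ii}(n+r)\ge\eta^{B(m+3)}\theta\lambda.
$$

Also, $y_j(t+r+1)\ge\eta^B\lambda$ for $j\in F$. This proves (a). For (b), apply (a) until the set is $V$. The final lag is at most $m$, and $\min_jy_j$ is non-decreasing in time. **Q.E.D.**

**Lemma 2.** *If $R_i\le R$ for all $i$, the contraction from $\min T$ to $\max T+m$ is at least $cR^{-h}$. If $m$ is even, it is also at least $cR_{i_0}^{-1}R^{-(h-1)}$ for every agent $i_0$.*

*Proof.* Let $U=V$ for the first claim and $U=V\setminus\{i_0\}$ for the second. In both cases $\lceil|U|/2\rceil=m-h$. Consider a trajectory $z$ in $[0,1]^m$. At each $t\in T$, one of $z(t)$ and $e-z(t)$ is at least $1/2$ on some set $F\subseteq U$ with $m-h$ elements. There are at most $2^{m+1}$ choices of the side and the set, so one choice is valid on times of measure at least $2^{-m-1}$. Apply Lemma 1(b). **Q.E.D.**

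We next estimate the resistances. Call $T_n=[2^n,2^{n+1})$ the *$n$th window*, and consider only windows with $2^n\ge m$. Put $\rho_i(n)=2^n\min_{t\in T_n}a_i(t)$. By monotonicity,

$$
\rho_i(n-j)\ge2^{-j}\cdot2^na_i(t)\qquad\text{for }t\in T_n,\ j\ge1.\tag{6}
$$

A *run* is a union $T$ of consecutive windows. Its contraction is that from $\min T$ to $\max T+m$, so the contractions of runs separated by a spare window may be added. An *$\varepsilon$-run* is a run on whose windows $\rho_i(n)\ge\varepsilon$ for all $i$. Unless stated otherwise, a run of $L$ windows carries the distribution $\mu(t)=2^{-n}/L$ for $t\in T_n$.

**Lemma 3.** *On an $\varepsilon$-run $T$ of $L$ windows, where $\varepsilon\le1$, we have:*

*(a) $R_i\le1+2/\min_n\rho_i(n)$, the minimum being over the windows of the run;*

*(b) $R_i\le(1+a_i(T))/(L\varepsilon)$;*

*(c) $R_i\le7/(L\varepsilon)$, provided that $4^L\le1/\varepsilon$.*

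*Proof.* Any interval can be cut, from the left, into shortest pieces of weight at least 1 and a possible remainder of weight less than 1. All these pieces have weight at most 2. Cutting $T$ in this way gives (b), because $\mu/a_i\le1/(L\varepsilon)$ on $T$.

Now cut a single window $T_n$. If a piece $J$ is followed by a piece $J'$ of weight at least 1, then $1/\min_Ja_i\le|J'|$ by monotonicity. At most two pieces have no such successor. Hence the window contributes at most

$$
\frac1L\Big(1+\frac2{\rho_i(n)}\Big)\tag{7}
$$

to the sum defining $R_i$. This proves (a).

For (c), let $n^*$ be the first window of the run with $\rho_i(n^*)<2^{-L}$. By (7), the earlier windows (all windows, if there is no such $n^*$) contribute at most $3\cdot2^L\le3/(L\varepsilon)$. Window $n^*$ contributes at most $3/(L\varepsilon)$. The rest of the run has fewer than $2^{n^*+L}$ elements, and $a_i<2^{-n^*-L}$ there. It can therefore serve as one piece, which contributes at most $1/(L\varepsilon)$. **Q.E.D.**

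### 2.3 Link Noise

**Assumption 4.** *We have $E[\zeta_{ij}(k)]=0$, $E[\zeta_{ij}^2(k)]\le\sigma^2$ and $E\|x(0)\|^2<\infty$. The vectors $x(0),\xi(0),\xi(1),\dots$ are independent.*

A floor is *safe for $m$ agents* if the values $x_i(k)$ converge almost surely to a common limit whenever Assumptions 1–4 hold and the stepsizes respect the floor.

We control the noise by two standard devices, symmetrization and bisection (see [6, 10]).

**Lemma 4.** *Let Assumptions 1, 3 and 4 hold, and let $M_s=\sup_{k\ge s}\|x(k)-\Phi(k-1,s)x(s)\|$. Then $E[M_s^2]$ is finite and tends to zero as $s\to\infty$.*

*Proof.* Put $v(t)=D(t)\xi(t)$. It is enough to prove $E[M_s^2]\le C\sum_{t\ge s}E\|v(t)\|^2$. By monotone convergence, we may work on a finite horizon.

For independent zero mean vectors in a normed space, inserting independent random signs reduces the second moment of the sum by a factor of at most 4 [6, Lemma 6.3]. We apply this to finite paths with the maximum norm, and then condition on the $v(t)$. It remains to consider

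$$
S(a,k)=\sum_{t=a}^{k-1}\pm\,\Phi(k-1,t+1)v(t),\qquad M(a,b)=\max_{a\le k\le b}\|S(a,k)\|,
$$

in which only the signs are random. Let $w=\sum_{t=a}^{b-1}\|v(t)\|^2$. Then $E\|S(a,k)\|^4\le3mw^2$ for $k\le b$.

We show by induction on $b-a$ that $\|M(a,b)\|_{L^4}\le7(3m)^{1/4}\sqrt w$. Choose $g\in[a,b)$ such that each of $[a,g)$ and $[g+1,b)$ carries at most half of $w$. Stochastic matrices do not increase the norm, so

$$
M(a,b)\le\|S(a,g+1)\|+\max\{M(a,g),M(g+1,b)\}.
$$

The right side has $L^4$ norm at most $(1+7\cdot2^{-1/4})(3m)^{1/4}\sqrt w$, and $1+7\cdot2^{-1/4}<7$. **Q.E.D.**

## 3 Convergence Results

### 3.1 Convergence in Expectation

Let $m\ge4$. For small $\varepsilon$, write $\Lambda=\log_2(1/\varepsilon)$ and define

$$
\begin{aligned}
\delta(\varepsilon)&=(\varepsilon\Lambda)^h,&L(\varepsilon)&=\lfloor\Lambda/2\rfloor&&(m\text{ odd}),\\
\delta(\varepsilon)&=(\varepsilon\ln\Lambda)^{h-1},&L(\varepsilon)&=\lceil\delta(\varepsilon)^{1/h}/\varepsilon\rceil&&(m\text{ even}).
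\end{aligned}
$$

In both cases,

$$
c\,\varepsilon\psi_m(\varepsilon)\le\delta(\varepsilon)/L(\varepsilon)\le C\,\varepsilon\psi_m(\varepsilon).\tag{8}
$$

**Lemma 5.** *Let Assumptions 1–3 hold, let $m\ge4$, and let $\varepsilon$ be small enough in terms of $m,\eta,B$. Then every $\varepsilon$-run of $5L(\varepsilon)$ windows has contraction at least $c\,\delta(\varepsilon)$.*

*Proof.* For odd $m$, apply Lemmas 2 and 3(c) to the first $L(\varepsilon)$ windows.

Let $m=2h$, and abbreviate $\delta=\delta(\varepsilon)$ and $L=L(\varepsilon)$. We write $\varepsilon^{o(1)}$ for a positive quantity that depends only on $\varepsilon,m,\eta,B$ and whose logarithm is $o(\Lambda)$. Thus $L\varepsilon=\varepsilon^{1-1/h+o(1)}$. Split the run into consecutive runs $G_0,\dots,G_4$ of $L$ windows each, and put

$$
G=G_1\cup\dots\cup G_4,\qquad \ell=\Big\lfloor\frac{\log_2\Lambda}{4h}\Big\rfloor,\qquad K=2^\ell.
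$$

Then $1\le\ell<L$, $4^\ell\le1/\varepsilon$ and $(\ell\varepsilon)^{h-1}\ge c\delta$.

We will twice use the following observation.

(∗) *Suppose that $2^na_i(t)\le\tau$ for all $i$ and all $t\in T_n$, on every window of an $\varepsilon$-run. If some agent has weight at least 1 on that run, then its contraction is at least $c(\varepsilon/\tau)^{h-1}$.*

Indeed, let $T$ be the shortest initial segment on which some agent $i_0$ has weight at least 1. All agents have weight at most 2 on $T$. With $\mu=a_{i_0}/a_{i_0}(T)$, the partition into one piece gives $R_{i_0}\le1$ and $R_i\le\tau/\varepsilon$ for all $i$. Lemma 2 yields (∗).

*Step 1: a large stepsize.* Suppose that $2^na_{i_0}(t)>K$ for some $i_0$ and some $t\in T_n\subset G$. By (6), $\rho_{i_0}\ge1$ on the $\ell$ preceding windows. On those windows, Lemma 3 gives $R_{i_0}\le3$ and $R_i\le7/(\ell\varepsilon)$ for all $i$. By Lemma 2, the contraction is at least $c(\ell\varepsilon)^{h-1}\ge c\delta$. We may therefore assume that $2^na_i(t)\le K$ throughout $G$.

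*Step 2: a large total weight.* Suppose that some agent has weight at least $\sqrt\Lambda$ on $G$. Each window carries weight at most $K$. So $G$ contains at least $\lfloor\sqrt\Lambda/(3K)\rfloor$ runs, separated by spare windows, on each of which this agent has weight at least 1. By (∗), their contractions add up to at least

$$
c\,\varepsilon^{h-1}\sqrt\Lambda\,K^{-h}\ge c\,\varepsilon^{h-1}\Lambda^{1/4}\ge c\delta.
$$

We may therefore assume that all weights on $G$ are below $\sqrt\Lambda$. By (4), every nonnegative trajectory then satisfies

$$
y_i(t)\ge\varepsilon^{o(1)}y_i(s)\qquad\text{for }s\le t\text{ in }G.\tag{9}
$$

By Lemma 3(b), on each of $G_1,\dots,G_4$ we have

$$
R_i^{-1}\ge\varepsilon^{o(1)}L\varepsilon\qquad\text{for all }i.\tag{10}
$$

*Step 3: uniformly small stepsizes.* Suppose that $2^na_i(t)\le1/\Lambda$ for all $i$ throughout $G_3$. If some agent has weight at least 1 on $G_3$, then (∗) gives contraction at least $c(\varepsilon\Lambda)^{h-1}\ge c\delta$. Otherwise, Lemmas 2 and 3(b) give at least $c(L\varepsilon)^h\ge c\delta$.

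*Step 4: the remaining case.* Now $2^na_{i_0}(t)>1/\Lambda$ for some $i_0$ and some $t\in T_n\subset G_3$. Let $Q$ be the run of the $\ell$ windows preceding $T_n$. By (6) and Lemma 3, on $Q$ we have

$$
R_{i_0}\le3K\Lambda=\varepsilon^{o(1)},\qquad R_i\le7/(\ell\varepsilon)\quad\text{for all }i.\tag{11}
$$

Fix a trajectory $z$ that lies in $[0,1]^m$ at the start of $G_0$. Suppose first that, at some time in $G_1\cup G_2\cup G_3$, one of $y=z$ and $y=e-z$ has $h+1$ entries of size at least $\varepsilon^{1/4}$. By (9), these entries are at least $\varepsilon^{1/4+o(1)}$ throughout $G_4$. Lemma 1(b) on $G_4$ and (10) then give

$$
\min_jy_j\ge\varepsilon^{1/4+o(1)}(L\varepsilon)^{h-1}\ge(L\varepsilon)^h\ge\delta,
$$

where we used $1-1/h\ge1/2$.

Otherwise, at each time in $G_1\cup G_2\cup G_3$, exactly $h$ entries of $z$ are below $\varepsilon^{1/4}$ and the other $h$ exceed $1-\varepsilon^{1/4}$. By (9), the set $F$ of large entries does not change. Replacing $z$ by $e-z$ if necessary, we assume that $i_0\notin F$. Apply Lemma 1(a) to $F$ on $G_1$. Together with (9) and (10), it yields an agent $i_1\notin F$ such that

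$$
z_{i_1}\ge\varepsilon^{1-1/h+o(1)}\qquad\text{throughout }G_2\cup G_3.\tag{12}
$$

If $i_1\ne i_0$, apply Lemma 1(b) to $F\cup\{i_1\}$ on $Q$. The remaining $h-1$ agents include $i_0$. So (11) gives $\min_jz_j\ge\varepsilon^{1-1/h+o(1)}\varepsilon^{h-2}\ge\delta$.

If $i_1=i_0$, apply Lemma 1(a) to $F$ on $Q$, and let $i_2$ be the added agent. We cannot have $i_2=i_0$, since (11) would then make $z_{i_0}\ge\varepsilon^{o(1)}>\varepsilon^{1/4}$ at a time in $G_2\cup G_3$. By (11) and (12), the set $F\cup\{i_0,i_2\}$ of $h+2$ agents is $(c\ell\varepsilon,1/(2m))$-charged on $Q$ with lag 1. Lemma 1(b) gives $\min_jz_j\ge c(\ell\varepsilon)^{h-1}\ge c\delta$. **Q.E.D.**

**Proposition 1.** *Let Assumptions 1–3 hold, and let the stepsizes respect a floor such that either*

*(i) relation (3) holds with $p=h$, or*

*(ii) $kb_k$ is eventually non-increasing and (2) holds.*

*Then $\{A(k)\}$ is ergodic. In particular, under Assumption 4, $E[x_i(k)]\to\pi(0)^TE[x(0)]$ for all $i$.*

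*Proof.* Along a noiseless solution the minimum is non-decreasing and the maximum is non-increasing. So it suffices to show that the total contraction after any given time is infinite.

Since the stepsizes respect the floor, there are $c'>0$ and an integer $q\geq 0$ such that

$$
\rho_i(n)\ge\varepsilon_n:=c'\,2^{n+q}b_{2^{n+q}}\qquad\text{for all }i,n.
$$

In case (i), Lemmas 2 and 3(a) show that window $n$ has contraction at least $c\min\{1,\varepsilon_n\}^h$. By condensation, these numbers have an infinite sum over the even $n$ or over the odd $n$, as required. Condensation also shows that every floor satisfies (3) with $p=1$. This covers $m\le3$.

In case (ii), we may now assume that $m\ge4$ and $\varepsilon_n\to0$, since otherwise (i) applies. For large $j$, the set

$$
H_j=\{n:2^{-j}\le\varepsilon_n<2^{1-j}\}\tag{13}
$$

is empty or indexes a $2^{-j}$-run. It has room for at least $|H_j|/(5L(2^{-j})+1)-1$ runs as in Lemma 5, each followed by a spare window. By (8), their contractions add up to at least

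$$
c\,|H_j|\,2^{-j}\psi_m(2^{-j})-C\delta(2^{-j}).
$$

The first terms have an infinite sum, by (2) and condensation. The second terms are summable. **Q.E.D.**

### 3.2 Almost Sure Convergence

**Proposition 2.** *Let the hypotheses of Proposition 1 and Assumption 4 hold. Then there is a scalar random variable $\gamma$ such that $x(k)\to\gamma e$ almost surely and in mean square. Moreover, $E[\gamma]=\pi(0)^TE[x(0)]$ and*

$$
\operatorname{Var}(\gamma)\le\max_i\operatorname{Var}(x_i(0))+\sigma^2(1-\eta)^2\sum_k\max_i\alpha_i^2(k).
$$

*Proof.* For every $s$, the vector $\Phi(k-1,s)x(s)$ converges to a multiple of $e$. Hence

$$
\limsup_k\max_ix_i(k)-\liminf_k\min_ix_i(k)\le2M_s.
$$

By Lemma 4, the left side is zero almost surely. The iterates are dominated by the square-integrable variable $\|x(0)\|+M_0$. This gives a finite limit, convergence in mean square, and the formula for the mean.

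Each $x_i(k)$ is a sum of independent terms. One is a convex combination of the entries of $x(0)$, and each of the others is a convex combination of the entries of some $D(t)\xi(t)$. Since $E[\xi_j^2(t)]\le\sigma^2(1-\eta)^2$, the variance bound holds for $x_i(k)$ and passes to the limit. **Q.E.D.**

### 3.3 Failure on a Ring

The *ring* has its agents indexed modulo $m$ and constant weights $w_{ii}=w_{i,i+1}=1/2$. These weights are doubly stochastic and satisfy Assumptions 1 and 2 with $B=1$. We will make two different values travel around the ring without merging.

**Proposition 3.** *Let $m\ge4$, and let $\varepsilon_n\to0$ be positive numbers with $\sum_n\varepsilon_n\psi_m(\varepsilon_n)<\infty$. For large $n$, assume that $\varepsilon_{n+1}\le2^{1/4}\varepsilon_n$ if $m$ is odd, and that $\varepsilon_{n+1}\le\varepsilon_n$ if $m$ is even. Then there are stepsizes on the ring that satisfy Assumption 3 and have the following properties.*

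*(a) For all large $n$, we have $\alpha_i(k)\ge2^{-n}\varepsilon_n$ for all $i$ and all $k\in T_n$.*

*(b) Under Assumption 4, if $x(0)$ has a density, then $\Pr\{\Delta(x(k))\to0\}=0$.*

*Proof.* *The stepsizes.* Fix a large $n_0$. For $n\ge n_0$, let $\Lambda_n=\log_2(1/\varepsilon_n)$, and let $\hat b_k=2^{-n}\varepsilon_n$ for $k\in T_n$. This sequence is non-increasing and square-summable. Extend it to earlier times by its first value.

The agents use $\hat b_k$ except during pauses. An agent that *pauses* at window $n$ keeps the stepsize $2^{-n}\varepsilon_n$ for $d_n$ windows. Here $d_n$ is the least integer such that

$$
u_n:=\varepsilon_n(2^{d_n}-1)\ge\Lambda_n^2.
$$

The number $u_n$ is the sum of the agent's stepsizes during the pause. For large $n_0$ we have $u_n\le3\Lambda_n^2$ and $d_n\le2\Lambda_n$. Pauses preserve monotonicity. They also preserve square-summability, because a pause contributes $u_n2^{-n}\varepsilon_n\le2^{-n}$ to the sum of squares. So Assumption 3 and (a) hold.

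Divide the windows from $n_0$ on into periods $s=1,2,\dots$. The *posts* of period $s$ are the agents $-s$ and $h-s$.

- For odd $m$, the period consists of a pause of agent $-s$ followed by a pause of agent $h-s$.
- For even $m$, a period that starts at window $n$ lasts $L(\varepsilon_n)\ge d_n$ windows. Both posts pause at its start.

*Bad events.* Let $U_k$ be independent and uniform on $[0,1]$. Call a time $k$ a *tick* if $U_k\le\hat b_k/2$. Call a time $k$ within a pause a *push* if $U_k$ is at most half of the stepsize held during that pause. Consider the following events.

1. Some pause contains no push.
2. Some $h$ consecutive periods contain at least $h$ ticks.
3. For even $m$ only: some pause contains at least $h-1$ ticks after its first push.

We claim that their union has probability at most $1/4$ if $n_0$ is large. We use the fact that at least $r$ of some independent events occur with probability at most the $r$th power of the sum of their probabilities.

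A pause at window $n$ has no push with probability at most $\exp(-u_n/2)\le\varepsilon_n^h$. Let $g_s$ be the sum of the $\varepsilon_j$ over the windows of period $s$. Event 2 has probability at most

$$
\sum_s(g_s+\dots+g_{s+h-1})^h\le C\sum_sg_s^h.
$$

Let $m$ be odd. On the windows $j$ of a pause that starts at $n$, we have $\Lambda_j\ge\Lambda_n-d_n/4\ge\Lambda_n/2$. Summing over these windows, Hölder's inequality gives

$$
\Big(\sum_j\varepsilon_j\Big)^h\le d_n^{h-1}\sum_j\varepsilon_j^h\le C\sum_j\varepsilon_j^h\Lambda_j^{h-1}.
$$

Thus events 1 and 2 have probability at most $C\sum_{j\ge n_0}\varepsilon_j\psi_m(\varepsilon_j)$. This proves the claim for odd $m$.

Let $m$ be even, and consider a period $s$ that starts at window $n$. We have $g_s^h\le(L(\varepsilon_n)\varepsilon_n)^h\le C\delta(\varepsilon_n)$. Let $Z$ count the windows of the pause from the one containing the first push onward, with $Z=0$ if there is no push. Then $\Pr\{Z>j\}\le u_n2^{-j}$, so $E[Z^{h-1}]\le C(\ln\Lambda_n)^{h-1}$. Given the time of the first push, the later $U_k$ are still independent and uniform, and the expected number of later ticks in the pause is at most $Z\varepsilon_n$. So this pause causes event 3 with probability at most

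$$
E[(Z\varepsilon_n)^{h-1}]\le C\delta(\varepsilon_n).
$$

All three events together therefore have probability at most $C\sum\delta(\varepsilon_n)$, where the sum is over the first windows of the periods. With $H_j$ defined as in (13), at most $1+C|H_j|/L(2^{-j})$ periods start in $H_j$. By (8), the probability is at most a constant times a tail of the convergent series

$$
\sum_j\Big(\delta(2^{-j})+|H_j|\,2^{-j}\psi_m(2^{-j})\Big).
$$

This tail tends to zero as $n_0\to\infty$, which proves the claim.

*Two walkers.* Put $k_0=2^{n_0}$, and let $k_N$ be the last time of period $N$. Row $i$ of $\Phi(k_N,k_0)$ is the law of the final position of the following walker. It starts at $i$ and reads the times backward, from $k_N$ to $k_0$. When it is at $j$ and reads $k$, it moves to $j+1$ if $U_k\le\alpha_j(k)/2$. Thus it moves at every tick. Any other move, which we call *extra*, starts from a pausing agent at a push.

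Start one walker at each post of period $N$, and suppose that no bad event occurs. Read backward, the posts advance by one site per period, and each walker is assigned the successors of its initial post. Let $X_s$ be the distance by which a walker is ahead of its own post on entering period $s$. Then $X_N=0$. Let $Y_s$ be the number of ticks in period $s$. We show that

$$
X_s\ge0,\quad X_s+Y_s\le h-1\quad\Longrightarrow\quad0\le X_{s-1}\le(X_s-1)^++Y_s.\tag{14}
$$

The other post is at least $h$ sites ahead of the walker's own. If $X_s\ge1$, the walker therefore visits no post during the period, and $X_{s-1}=X_s+Y_s-1$.

If $X_s=0$, the walker leaves its post, because event 1 does not occur. Then (14) holds unless it makes an extra move from the other post. Such a move requires that post to be exactly $h$ sites ahead. It also requires, in backward order, an extra move from the walker's own post, then $h-1$ ticks, and then a push at the other post. For even $m$, this implies event 3. For odd $m$, the walker's own post must be $-s$. But then the pause of $h-s$ is read before that of $-s$, so the required order is impossible. This proves (14).

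Define $\bar X_N=0$ and $\bar X_{s-1}=(\bar X_s-1)^++Y_s$. Fix $s\ge1$, and let $r\ge s$ be the least index with $\bar X_r=0$. For $s\le t<r$,

$$
1\le\bar X_t=Y_{t+1}+\dots+Y_r-(r-t-1).
$$

If $r-s\ge h$, the choice $t=r-h$ would produce event 2. Hence $r-s<h$, and

$$
\bar X_s+Y_s\le Y_s+\dots+Y_r\le h-1.
$$

By (14) and induction, $0\le X_s\le\bar X_s$ for all $s$, and $X_0\le h-1$.

So, with probability at least $3/4$, one walker ends in $\{0,\dots,h-1\}$ and the other ends in $\{h,\dots,2h-1\}$. If $z$ is the indicator vector of the first set, then $\Delta(\Phi(k_N,k_0)z)\ge1/2$ for every $N$.

*The noisy iteration.* All stepsizes are less than 1, so each $A(k)$ is strictly diagonally dominant and hence invertible. Therefore $\{z:\Delta(\Phi(k,0)z)\to0\}$ is a proper subspace. For each realization of the noise, the initial vectors for which $\Delta(x(k))\to0$ form either the empty set or a translate of this subspace. As $x(0)$ has a density and is independent of the vectors $\xi(k)$, (b) follows. **Q.E.D.**

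### 3.4 Safe Floors

**Theorem 1.** *Let $m\ge2$, and let $\{b_k\}$ be a floor with $kb_k$ eventually non-increasing. The floor is safe for $m$ agents if and only if*

$$
\sum_kb_k\,\psi_m(kb_k)=\infty.
$$

*The criterion is unchanged if the weights are required to be doubly stochastic.*

*Proof.* Sufficiency is Proposition 2. Suppose that the series converges. Since $\sum_kb_k=\infty$, we have $m\ge4$ and $kb_k\to0$. By condensation, Proposition 3 applies with $\varepsilon_n=2^nb_{2^n}$. Its stepsizes respect the floor, and its weights are doubly stochastic. **Q.E.D.**

**Theorem 2.** *An arbitrary floor is safe for $m$ agents if it satisfies (3) with $p=\lfloor m/2\rfloor$. In particular, every floor is safe for two or three agents. A floor is safe for every number of agents if and only if it satisfies (3) for every $p\ge1$.*

*Proof.* The sufficiency statements follow from Proposition 2, since every floor satisfies (3) with $p=1$. Suppose that (3) fails for some $p$. By condensation, $\sum_j(2^jb_{2^j})^p<\infty$. Put

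$$
\varepsilon_n=\sup_{j\ge n}2^{-(j-n)/4}\,2^jb_{2^j}.
$$

Then $\varepsilon_n\ge2^nb_{2^n}$ and $\varepsilon_{n+1}\le2^{1/4}\varepsilon_n$. Bounding the supremum of the $p$th powers by their sum gives $\sum_n\varepsilon_n^p<\infty$. For an integer $h>p$, it follows that $\sum_n\varepsilon_n\psi_{2h+1}(\varepsilon_n)<\infty$. By Proposition 3, the floor is not safe for $2h+1$ agents. **Q.E.D.**

Substitution in the two theorems gives the following.

**Corollary 1.** *For $0\le\beta\le1$, the floor $1/(k\ln^\beta k)$ is safe for $m$ agents if and only if*

$$
\beta\le\frac2{m-1}\quad(m\text{ odd}),\qquad\beta\le\frac{2m}{m^2-2m+4}\quad(m\text{ even}).
$$

*The floors $1/k$ and $1/(k\ln\ln k)$ are safe for every $m$.*

For $m=2,\dots,7$, the critical exponents are $1,\,1,\,2/3,\,1/2,\,3/7,\,1/3$.

The floor $1/k$ can be respected without a common clock.

**Corollary 2.** *Let Assumptions 1, 2 and 4 hold. Let each agent $i$ choose a deterministic, non-increasing, square-summable sequence $s_i(n)\in(0,1]$ with $\inf_nns_i(n)>0$. Suppose that it uses the stepsize $s_i(n)$ at the $n$th time at which it receives any value. Then the agents reach consensus almost surely and in mean square.*

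*Proof.* Let $n_i(k)-1$ be the number of times before $k$ at which agent $i$ received a value. By Assumption 2, $\lfloor k/B\rfloor<n_i(k)\le k+1$. So the stepsizes $\alpha_i(k)=s_i(n_i(k))$ satisfy Assumption 3 and respect the floor $1/k$. Proposition 2 applies. **Q.E.D.**

## 4 Conclusion

Under Assumptions 1–4, a common stepsize can be replaced by a common floor. We have determined the safe floors for each network size when $kb_k$ is eventually non-increasing, and the floors that are safe for all sizes without that restriction. The mean of the limit is a convex combination of the initial means, but it need not be their average.

An exact test for a fixed $m\ge4$ and irregular floors remains open. Our proofs also do not cover delays, or stepsizes and weights that depend on the observed noise.
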